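# On Learning Higher-Order Graphical Models from Lower-Order Marginals: The Tolerable Mismatch is of Order 1/p

Claude

*Autonomous unpublished manuscript*

## Abstract

Jalali, Ravikumar, Vasuki and Sanghavi gave conditions under which node-wise pairwise regression recovers the graph of a Markov random field despite weak higher-order factors. We show that this robustness does not extend to pairwise maximum likelihood, or to any other method that uses only pairwise marginals. We consider binary models on $p$ variables with bounded degree, bounded width, and a strong pairwise term on every edge. The mismatch $\gamma$ bounds the weight of the higher-order factors at each node.

For every $c\ge3$ we construct such a model, with $c$-way factors and $\gamma=O(1/p)$, whose marginals of order $c-1$ are *exactly* those of a pairwise model on a different graph. The degree and width are large constants depending only on $c$. The rate is sharp: on such classes, the minimax number of wrong edges given these marginals is zero when $\gamma p$ is below a small constant, and of order $\gamma p$ when $\gamma p$ is above a large one. On the same classes, thresholded node-wise logistic regression tolerates a small constant $\gamma$ and needs $O(\log p)$ samples.

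## 1 Introduction

**Pairwise Fits to Higher-Order Models.** A common way to estimate an interaction network is to fit the pairwise model that reproduces the observed pairwise marginals, and to read the graph off its couplings. This is the maximum likelihood, or maximum entropy, fit. It is used for neural populations [15] and protein sequences [17], where the true distribution need not be pairwise.

Jalali et al. [9] analyzed this kind of misspecification for a different pairwise procedure, node-wise logistic regression. They assume a hierarchical model that satisfies eigenvalue and incoherence conditions, and they bound the higher-order parameters *at each node*. The regression then excludes false edges and keeps the dominant true ones. They also point to the empirical success of the regularized joint likelihood [6].

It is natural to ask whether their theorem extends to the joint likelihood. For exactly pairwise models the two approaches estimate the same parameter, and the pairwise marginals are sufficient statistics. We show that under misspecification their tolerances differ by a factor of order $p$.

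**Our Results: Lower bound.** Fix $c\ge3$. We construct a binary model of bounded degree and width, with all couplings between $1/2$ and $1$ in magnitude and with $c$-way factors of size $O(1/p)$. Its marginals on every $c-1$ variables equal those of a sparse Ising model with an extra edge. The pairwise fit therefore passes every comparison of population marginals of order below $c$, and still has the wrong graph.

The extra edge can be made ten times stronger than any true edge, and neither of its endpoints belongs to a higher-order factor. More generally, on a designated set of vertices, the true and fitted couplings can be *any* two prescribed systems with bounded degree and with nonzero couplings of magnitude between $1/2$ and a constant. Each altered pair costs $O(1/\gamma)$ further variables (Theorem 2).

**Our Results: Matching guarantees.** For bounded degree and width, with a strong pairwise term on every edge, the pairwise marginals determine the graph up to $O(\gamma p)$ edges. Thresholded maximum likelihood is consistent when $\gamma p$ is small, while thresholded node-wise regression only needs $\gamma$ to be small (Theorem 1). In the worst case, then, methods based on marginals are governed by the higher-order weight of the whole model, and node-wise regression by the weight at a single node.

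**Existing approaches.** Correctly specified models can be learned from full samples without incoherence [3, 11, 16, 18]. Our node-wise guarantee is a routine adaptation of [18], included for comparison.

The closest work concerns learning from moments. Montanari [14] and Bresler, Gamarnik and Shah [4] show that recovering parameters from sufficient statistics is computationally hard. Jayakumar et al. [10] learn Ising models efficiently from moments of order proportional to the width. In these papers the model is correctly specified, so the moments determine it. Our obstruction is a failure of identifiability, and it persists with exact moments and unlimited computation.

Kumar et al. [12] relate local indistinguishability to hardness of learning from local queries. Merchan and Nemenman [13] study numerically how well pairwise fits approximate random higher-order models. The standard example of marginals hiding a graph is a noisy parity, but its edges have no pairwise term, which is the situation that the hierarchical assumption is meant to exclude.

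Our construction borrows three ideas. Hidden phase transitions amplify small perturbations [7]. Extra spins simulate higher-order factors [5, 19]. Splitting a bit into shares hides it from a bounded number of probes [8]. The new ingredient, which makes the marginals agree exactly, is a gadget that transmits an interaction while any $k$ of its terms are independent of the transmitted bit (Lemma 1).

## 2 Problem Setup and Notation

**MRFs and their Parameterization.** For $x\in\{\pm1\}^p$ write $x^C=\prod_{s\in C}x_s$. A model of order $c$ has the form
$$
P(x)\propto\exp\Big\{\sum_{1\le|C|\le c}\theta_C\,x^C\Big\}.\tag{1}
$$
Its edge set $E(P)$ consists of the pairs contained in some $C$ with $\theta_C\ne0$. We call $\theta_{st}$ a *coupling* and the exponent the *energy*. For fixed $c$, the higher-order weight at a node agrees up to constant factors with its counterpart in the indicator parameterization of [9].

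### 2.1 Selection from Marginals

Let $\mu_k(P)=(\mathbb E_PX^C)_{1\le|C|\le k}$. This vector is equivalent to the list of marginals on at most $k$ variables. The log-likelihood of any model of order $k$ depends on the data only through the empirical version of $\mu_k$. For $k=2$, so do all estimators computed from the sample mean and covariance.

The *order-$k$ fit* of $P$ minimizes $\mathrm{KL}(P\|Q)$ over models $Q$ of order $k$. By standard exponential family theory, it is the unique such model with $\mu_k(Q)=\mu_k(P)$, and it is the almost sure limit of the maximum likelihood estimate.

### 2.2 Node-wise Selection

For a node $r$, let $g_\vartheta(x)=\vartheta_0+\sum_{t\ne r}\vartheta_tx_t$. Given i.i.d. samples $x^{(1)},\dots,x^{(n)}$, solve
$$
\hat\vartheta\in\arg\min_{\|\vartheta\|_1\le B}\ \frac1n\sum_{i=1}^n\Big[\log\cosh g_\vartheta(x^{(i)})-x_r^{(i)}g_\vartheta(x^{(i)})\Big],\tag{2}
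$$
and declare $t$ a neighbor of $r$ if $|\hat\vartheta_t|>1/4$. This is a constrained and thresholded form of the pairwise logistic regression in [9].

## 3 Guarantees for Pairwise Estimators

### 3.1 Assumptions

For $0\le\gamma\le1$, let $\mathcal M(\gamma)=\mathcal M(p,c,d,B,\gamma)$ be the class of models (1) with the following properties.

**(A1) Boundedness:** every node $r$ has degree at most $d$ and width $\sum_{C\ni r}|\theta_C|\le B$.

**(A2) Dominance:** $|\theta_{st}|\ge1/2$ for every edge $\{s,t\}\in E(P)$.

**(A3) Mismatch:** $\sum_{C\ni r,\ |C|\ge3}|\theta_C|\le\gamma$ for every node $r$.

Condition (A2) makes quantitative the consequence of hierarchy used in [9], that the pairwise terms determine the graph. The models in $\mathcal M(0)$ are pairwise.

Put $\kappa=1/(1+e^{2B})$. Under (A1), given all other spins, a spin takes each value with probability at least $\kappa$. Its conditional variance is at least $\cosh^{-2}B\ge2\kappa$.

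### 3.2 Main Theorem

**Theorem 1.** *Let $P\in\mathcal M(\gamma)$.*

*(a) There are $\gamma_0,K>0$, depending only on $B$, such that if $\gamma\le\gamma_0$ and $n\ge K\log(2p/\delta)$, then procedure (2) recovers every neighborhood with probability at least $1-\delta$.*

*(b) If $\gamma p\le\kappa^2/2$, then every coupling of the pairwise fit of $P$ is within $2\gamma p/\kappa^2$ of the corresponding coupling of $P$.*

*(c) If $P'\in\mathcal M(\gamma)$ and $\mu_2(P')=\mu_2(P)$, then $|E(P)\triangle E(P')|\le K'\gamma p$, where $K'$ depends only on $d$ and $B$.*

*Proof. Part (a).* Fix $r$, and let $f(x)=\sum_{C\ni r}\theta_Cx^{C\setminus r}$, so that $\mathbb E[X_r\mid X_{\setminus r}]=\tanh f(X)$. Let $\mathcal L(g)$ be the population version of the loss in (2).

The loss is 2-Lipschitz in $g$ and bounded by $2B$. By the standard Rademacher bound for an $\ell_1$ ball, with probability $1-\delta$ the empirical and population losses differ by at most
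$$
\epsilon_n=O\big(B\sqrt{\log(2p/\delta)/n}\big)
$$
for all $r$ and all feasible $\vartheta$. The affine part of $f$ is feasible and is uniformly within $\gamma$ of $f$. Hence $\mathcal L(g_{\hat\vartheta})-\mathcal L(f)\le2\gamma+2\epsilon_n$.

Strong convexity of $\log\cosh$ on $[-B,B]$ gives
$$
\mathcal L(g_{\hat\vartheta})-\mathcal L(f)\ge\tfrac12\cosh^{-2}(B)\,\mathbb E(g_{\hat\vartheta}-f)^2 .
$$
Given all spins except $X_t$, the function $g_{\hat\vartheta}-f$ is affine in $X_t$, with slope at least $|\hat\vartheta_t-\theta_{rt}|-\gamma$ in magnitude. The conditional variance bound now yields
$$
|\hat\vartheta_t-\theta_{rt}|\le\gamma+2\cosh^2(B)\sqrt{\gamma+\epsilon_n}.
$$
This is less than $1/4$ for suitable $\gamma_0$ and $K$, and (A2) finishes the proof.

*Part (b).* By (A3), the higher-order part $H$ of the energy satisfies $|H|\le\Gamma:=\gamma p/3$. Let $P_u$ be the model with $H$ replaced by $uH$. Then
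$$
\mathrm{KL}(P\|P_0)=\int_0^1u\operatorname{Var}_{P_u}(H)\,du\le\Gamma^2/2 .
$$
Since $P_0$ is pairwise, the pairwise fit $Q$ also has $\mathrm{KL}(P\|Q)\le\Gamma^2/2$. Pinsker's inequality gives $\mathrm{TV}(P_0,Q)\le\Gamma$.

Fix $s,t$, and compare the conditional laws of $(X_s,X_t)$ given the other spins under $P_0$ and $Q$. Their total variation distance has $P_0$-average at most $2\Gamma$, so it is at most $2\Gamma$ for some configuration of the other spins. The four conditional probabilities under $P_0$ are at least $\kappa^2$, and $2\Gamma\le\kappa^2/2$. Their logarithms therefore differ from those under $Q$ by at most $4\Gamma/\kappa^2$. In a pairwise model the coupling is a signed average of these four logarithms, which proves the claim.

*Part (c).* Let $D$ be the energy of $P$ minus that of $P'$, and let $Q_u\propto P'e^{uD}$. Terms of order at most two have equal means under $P$ and $P'$. Therefore
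$$
\int_0^1\operatorname{Var}_{Q_u}(D)\,du=\mathbb E_PD-\mathbb E_{P'}D\le4\gamma p/3.\tag{3}
$$

We bound the variance by conditioning outside an independent set, as in [14]. Properly color the union of the two graphs with $2d+1$ colors, and let $I$ be a color class. Given the spins outside $I$, those in $I$ are independent under $Q_u$. Moreover, $D$ is affine in them, with slopes
$$
D_s=\sum_{C\ni s}(\theta_C-\theta'_C)\,x^{C\setminus s}.
$$
Each $D_s$ depends on at most $2d$ spins. Since $Q_u$ has width at most $B$, the law of these spins is pointwise at least $(2\kappa)^{2d}$ times the uniform law. By Parseval's identity,
$$
\operatorname{Var}_{Q_u}(D)\ge(2\kappa)^{2d+1}\sum_{s\in I}\sum_{C\ni s}(\theta_C-\theta'_C)^2 .
$$
Each edge in $E(P)\triangle E(P')$ has $(\theta_{st}-\theta'_{st})^2\ge1/4$. Averaging over the color classes and applying (3) completes the proof. ∎

## 4 Higher-Order Models with the Marginals of Another Graph

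### 4.1 Assumptions

Fix $c\ge3$, $\Delta\ge1$ and $\beta\ge1$. A system of couplings $J=(J_{rt})$ on a finite set $U$ is *admissible* if its graph has degree at most $\Delta$ and its nonzero entries have magnitude in $[1/2,\beta]$.

### 4.2 Main Theorem

**Theorem 2.** *There are constants $d,B,K$, depending only on $c,\Delta,\beta$, with the following property. Let $J,J'$ be admissible systems on $U$ that differ on $q$ pairs. Let $0<\gamma\le1$ and $p\ge|U|+Kq/\gamma$. Then there are $P\in\mathcal M(\gamma)$ and a pairwise model $P'\in\mathcal M(0)$, on the same $p$ vertices including $U$, such that:*

*(a) $\mu_{c-1}(P)=\mu_{c-1}(P')$. In particular, $P'$ is the order-$k$ fit of $P$ for every $2\le k\le c-1$.*

*(b) The couplings within $U$ are $J$ under $P$ and $J'$ under $P'$. All other couplings agree, and are zero or have magnitude in $[1/2,1]$.*

*(c) Every higher-order factor of $P$ has order $c$ and avoids $U$.*

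For example, take $U=\{r,t\}$, $J_{rt}=0$ and $J'_{rt}=10$. A mismatch of order $1/p$ then produces the strong false edge described in the introduction.

The idea is as follows. A field of size $1/N$ selects the phase of a ferromagnet on $N$ spins, and this phase can induce an interaction between $r$ and $t$. We encode the ferromagnet so that its field is a sum of $c$-way factors, and so that any $c-1$ variables reveal only the induced interaction. We need four lemmas.

A *check* is a product of spins that appears in the energy with a nonzero coefficient. A *gadget* has a terminal spin $\zeta$, private spins $u$, and checks $e_1,\dots,e_M$ with coefficients $L_1,\dots,L_M$. Each check contains at least one private spin. The gadget has *strength* $L$ if
$$
\sum_u\exp\Big\{\sum_jL_je_j\Big\}\propto e^{L\zeta}.
$$
It is *$k$-blind* if the conditional law of any $k$ check values given $\zeta$ is the same for $\zeta=1$ and $\zeta=-1$.

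A check with coefficient $L$ can be replaced by a gadget of strength $L$, with the check substituted for $\zeta$. This does not change the law of the original spins.

Let $\tau=\operatorname{arccosh}3$, and let $\Lambda$ be the set of dyadic rational multiples of $\tau$.

**Lemma 1 (Blind Gadgets).** *For every $k\ge1$ and $L\in\Lambda$ there is a finite $k$-blind gadget of strength $L$.*

*Proof.* We first construct 1-blind gadgets whose coefficients also lie in $\Lambda$. Fix $j\ge3$. Use $1+6+(j+3)$ private spins to encode
$$
u=(z,i,y),\qquad z\in\{\pm1\},\quad i\in\{1,\dots,64\},\quad y\in\{1,\dots,2^{j+3}\}.
$$
In this step, $\mathbb E$ denotes the uniform average over $u$.

Let $g(1,i)$ equal $1$ for 40 values of $i$, equal $2$ for 23 values, and equal $4$ for the last value. Let $g(-1,i)=2$ for all $i$. Put $A(1)=6\cdot2^{-j}$ and $A(-1)=-5\cdot2^{-j}$.

The ratio $A(z)/g(z,i)$ is a multiple of $2^{-j-2}$ in $[-1,1]$. We can therefore choose signs $\sigma(z,i,y)$ whose average over $y$ equals this ratio. Define
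$$
G(u)=\tau\,g(z,i)\,\sigma(z,i,y).
$$
Then $\mathbb E[G\mid z,i]=\tau A(z)$, and $L:=\mathbb EG=\tau2^{-j-1}$. The double-angle formulas give

| $g$ | 1 | 2 | 4 |
|---|---|---|---|
| $\cosh(g\tau)$ | 3 | 17 | 577 |
| $\sinh(g\tau)/(g\sinh\tau)$ | 1 | 3 | 51 |

Since $40\cdot3+23\cdot17+577=64\cdot17$, we have
$$
\mathbb E[\cosh G\mid z]=17\quad\text{for both values of }z.\tag{4}
$$
Also,
$$
\mathbb E\sinh G=2^{-j-1}\sinh\tau\,\Big(6\cdot\frac{40+23\cdot3+51}{64}-5\cdot3\Big)=0.\tag{5}
$$

Expand $G=L+\sum_{W\ne\emptyset}\hat G(W)u^W$. All coefficients lie in $\Lambda$. For each nonzero $\hat G(W)$, take the check $\zeta u^W$ with coefficient $-\hat G(W)$. The resulting weight is
$$
e^{\zeta(L-G)}=e^{L\zeta}(\cosh G-\zeta\sinh G).
$$
By (4) and (5), its average is $17e^{L\zeta}$, so the gadget has strength $L$. The conditional mean of the check $\zeta u^W$ given $\zeta$ is
$$
\tfrac1{17}\big(\zeta\,\mathbb E[u^W\cosh G]-\mathbb E[u^W\sinh G]\big).
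$$

It remains to show that $\mathbb E[u^W\cosh G]=0$ for each check. If $W$ contains a spin of $y$, this holds because $\cosh G$ does not depend on $y$. Otherwise $\hat G(W)=\tau\mathbb E[A(z)u^W]$, which is nonzero only if $u^W=z$. In that case (4) applies. So the gadget is 1-blind.

Negating all coefficients negates the strength and preserves blindness. Copies with a common terminal and disjoint private spins are independent given $\zeta$, so their union is blind and their strengths add. This gives every $L\in\Lambda$ for $k=1$.

Now suppose the lemma holds for $k$. Take one of the 1-blind gadgets above, and replace each check $e_j$ by a $k$-blind gadget of strength $L_j\in\Lambda$. The overall strength is unchanged. Given the outer spins $(\zeta,u)$, the inner gadgets are independent, and the check values of the $j$th have a law that depends only on $e_j$.

Among any $2k+1$ inner checks, at most one inner gadget contributes more than $k$. Their joint conditional law therefore depends on at most one $e_j$. The law of that $e_j$ given $\zeta$ does not depend on $\zeta$. Hence the new gadget is $(2k+1)$-blind, and induction completes the proof. ∎

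**Lemma 2 (Amplification).** *For every $\rho\in(0,1)$ there are positive constants $L\in\Lambda$, $K_0$ and $N_0$ with the following property. For each even $N\ge N_0$ there is a cubic graph on $N$ vertices, with a vertex $o$, such that under the law proportional to*
$$
\exp\Big\{L\sum_{i\sim j}s_is_j+h\sum_is_i\Big\}
$$
*the mean $\langle s_o\rangle_h$ takes every value in $[-\rho,\rho]$ as $h$ ranges over $[-K_0/N,K_0/N]$.*

*Proof.* There is an $\alpha>0$ such that, for all large even $N$, some cubic graph on $N$ vertices has at least $\alpha|S|$ edges leaving each set $S$ with $|S|\le N/2$ [2]. Use this graph, and put $\delta=(1-\rho)/4$ and $h=K_0/N$.

A configuration whose fraction of negative spins lies in $[\delta,1-\delta]$ has at most $e^{-2L\alpha\delta N}$ times the weight of the all-positive configuration. For $L$ large, these configurations have total probability at most $2^{-N}$. A configuration with a larger fraction of negative spins has at most $e^{-2h(1-2\delta)N}\le e^{-K_0}$ times the weight of its negation.

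For large $K_0$ and $N_0$, the two classes together have probability at most $\delta$. The expected fraction of negative spins is then at most $2\delta$, so some vertex $o$ has $\langle s_o\rangle_h\ge1-4\delta=\rho$. Finally, $\langle s_o\rangle_h$ is continuous and odd in $h$. ∎

The next lemma is a version of the known simulation of parities by extra spins [5, 19], with unit couplings.

**Lemma 3 (Pairwise Simulation).** *For $\ell\ge2$ and $\lambda\ne0$, the factor $\exp(\lambda x_1\cdots x_\ell)$ is obtained, up to a constant, by summing out finitely many new spins. Each new spin has an external field and is adjacent only to $x_1,\dots,x_\ell$, with couplings $\pm1$.*

*Proof.* Fix a sign $\nu$ and a real number $b$. For every $\varepsilon\in\{\pm1\}^\ell$ with $\prod_i\varepsilon_i=\nu$, add a spin $v_\varepsilon$ with energy $v_\varepsilon(b+\sum_i\varepsilon_ix_i)$. Summing out these spins adds $\text{const}+\nu\phi(b)x_1\cdots x_\ell$ to the energy, where
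$$
\phi(b)=\frac12\sum_{\varepsilon\in\{\pm1\}^\ell}\Big(\prod_i\varepsilon_i\Big)\log\cosh\Big(b+\sum_i\varepsilon_i\Big).
$$
The expansion $\log\cosh z=z-\log2+e^{-2z}+O(e^{-4z})$ gives, as $b\to\infty$,
$$
\phi(b)=\tfrac12(e^{-2}-e^2)^\ell e^{-2b}+O(e^{-4b}).
$$
By continuity, $\nu\phi(b)$ takes every sufficiently small nonzero value. Realize $\lambda/M$ for a large integer $M$, and take $M$ copies. ∎

**The encoding.** Consider a system with *public* spins $x=(x_r)_{r\in U}$, *hidden* spins $s=(s_i)$, and energy
$$
\sum_{\{r,t\}\subseteq U}J_{rt}x_rx_t+\sum_jL_je_j+\sum_ih_is_i.\tag{6}
$$
Each check has the form $e=x^Rs^S$ with $S\ne\emptyset$. We turn this system into a model of order $c$ in four steps. Every variable of the resulting model is observed.

1. Replace each $s_i$ by $c$ *shares* $s_{i,1},\dots,s_{i,c}$ whose product is $s_i$. The field term becomes the $c$-way factor $h_i\prod_as_{i,a}$. The shares with second index $a$ form *layer* $a$.

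2. For each check $e=x^Rs^S$ with coefficient $L$, add new spins $y_1,\dots,y_c$ and set
$$
\xi_0=x^R\prod_{a=1}^cy_a,\qquad \xi_a=y_a\prod_{i\in S}s_{i,a}\quad(1\le a\le c).
$$
Replace $Le$ by $\sum_{a=0}^c\lambda_a\xi_a$, where $\lambda_0,\dots,\lambda_c$ are fixed numbers with $\prod_a\tanh\lambda_a=\tanh L$.

3. Realize each term $\lambda_a\xi_a$ by Lemma 3.

4. For every $i$ and $a<a'$, add a new spin $w$ and the energy
$$
\psi\,s_{i,a}s_{i,a'}+w(s_{i,a}-s_{i,a'}),\qquad \psi=\tfrac12\log\cosh2\in[\tfrac12,1].
$$

Step 4 gives every pair inside a $c$-way factor a strong coupling, as (A2) requires.

**Lemma 4 (Concealment).** *Let $T$ be a set of at most $c-1$ vertices of the encoded model. Its marginal law is obtained by applying a Markov kernel to the joint law, under (6), of $x$ and at most $c-1$ checks. The choice of checks and the kernel do not depend on $J$ or $h$.*

*Proof.* Summing out a spin $w$ gives $2\cosh(s_{i,a}-s_{i,a'})\propto\exp(-\psi s_{i,a}s_{i,a'})$, which cancels the coupling added in step 4. Summing out the spins of step 3 restores the terms $\lambda_a\xi_a$.

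Given $x$ and the shares, the map $y\mapsto\xi$ is a bijection onto the sign vectors with $\prod_{a=0}^c\xi_a=e$. Hence
$$
\sum_y\prod_{a=0}^c(1+\xi_a\tanh\lambda_a)=2^c(1+e\tanh L)\propto\exp(Le).
$$
It follows that the encoded model can be sampled in this order.

- Draw $(x,s)$ from (6).
- Draw the shares uniformly, subject to their products.
- Independently of the shares given $(x,s)$, and independently for each check, draw $\xi$ from a law that depends only on the value of that check. This determines the $y$-spins.
- Draw the spins of steps 3 and 4 independently, given their neighbors.

A spin $w$ has conditional mean $\frac12\tanh(2)\,(s_{i,a}-s_{i,a'})$. It can thus be generated by tossing a fair coin to select $s_{i,a}$ or $-s_{i,a'}$, and multiplying the selection by an independent sign of mean $\tanh2$. Condition on these coins.

Each vertex is now generated from $x$, independent noise, the shares of at most one layer, and the $y$-spins of at most one check. Thus $T$ uses at most $c-1$ checks, which do not depend on the coins, and it leaves some layer $a^*$ unused.

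The shares outside layer $a^*$ are uniform and independent of $(x,s)$ and of all the vectors $\xi$. For each check used by $T$, we can compute
$$
y_a=\xi_a\prod_{i\in S}s_{i,a}\quad(a\ne a^*),\qquad y_{a^*}=\xi_0\,x^R\prod_{a\ne a^*}y_a .
$$
These formulas do not involve layer $a^*$. So the variables in $T$ can be generated from $x$, the values of the used checks, and fresh randomness. No part of this generation involves $J$ or $h$. ∎

*Proof of Theorem 2.* Choose $L_0\in\Lambda$ with $L_0>2\beta$, and apply Lemma 2 with $\rho=\tanh(2\beta)/\tanh L_0$. Let $N$ be the least even integer that is at least $\max(N_0,K_0/\gamma)$.

**Matching the public spins.** For each pair $\{r,t\}$ with $J_{rt}\ne J'_{rt}$, introduce a separate copy of the ferromagnet in Lemma 2, with its own field $h$. Attach it by the check $x_rx_ts_o$ with coefficient $L_0$. Summing out this copy multiplies the weight of $x$ by a constant times
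$$
1+x_rx_t\tanh(L_0)\langle s_o\rangle_h .
$$
Since $|J'_{rt}-J_{rt}|\le2\beta$, we can choose $|h|\le K_0/N\le\gamma$ with
$$
\tanh(L_0)\langle s_o\rangle_h=\tanh(J'_{rt}-J_{rt}).
$$
The multiplier is then proportional to $\exp\{(J'_{rt}-J_{rt})x_rx_t\}$. At $h=0$ it is constant.

Consider two systems with these same checks. The first has public couplings $J$ and the fields just chosen. The second has public couplings $J'$ and zero fields. In both, $x$ has the Ising law with couplings $J'$.

**Matching the marginals.** In both systems, replace every ferromagnetic edge and every attaching check by a $(c-1)$-blind gadget from Lemma 1. Treat the ferromagnetic and private spins as hidden, with zero field on the private ones. Both systems now have the form (6), and the law of $x$ is unchanged.

Given $x$ and the ferromagnetic spins, the gadgets are independent. By blindness, any $c-1$ of their checks have a fixed law. These checks are therefore independent of $x$, and their joint law with $x$ is the same in the two systems.

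Let $P$ and $P'$ be the encodings of the first and second systems. Lemma 4 gives $\mu_{c-1}(P)=\mu_{c-1}(P')$. The second system has no fields on hidden spins, so $P'$ is pairwise. This proves (a).

**Checking the assumptions.** Every coupling not inside $U$ is $0$, $\pm1$ or $\psi$, and is the same in both models. The higher-order factors of $P$ lie on disjoint sets of $c$ shares, and their coefficients have magnitude at most $\gamma$. Every pair within such a set has coupling $\psi$. This proves (b), (c), (A2) and (A3).

Only two blind gadgets were used, of strengths $L$ and $L_0$, and they depend only on $c$ and $\beta$. A ferromagnetic spin meets at most four gadgets, and a public spin meets at most $2\Delta$. The encoding replaces each hidden spin and each check by a piece from a fixed finite list. So degrees and widths are bounded in terms of $c,\Delta,\beta$, and each altered pair adds $O(N)=O(1/\gamma)$ vertices. Add isolated spins to bring the total to $p$. ∎

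## 5 Consequences

**Minimax error.** Define
$$
R_k(p,\gamma)=\min_{\hat E}\ \max_{P\in\mathcal M(\gamma)}\big|\hat E(\mu_k(P))\,\triangle\,E(P)\big|,
$$
where $\hat E$ ranges over all maps from exact marginals to edge sets.

**Corollary 1.** *Fix $c\ge3$, and fix $d$ and $B$ sufficiently large in terms of $c$. There is $K=K(c,d,B)$ such that for all $p$, all $0<\gamma\le1$ and all $2\le k\le c-1$,*
$$
\tfrac12\lfloor\gamma p/K\rfloor\ \le\ R_k(p,\gamma)\ \le\ \lfloor K\gamma p\rfloor .
$$

*Proof.* For the upper bound, output the graph of any member of the class with the given marginals, and apply Theorem 1(c). For the lower bound, let $U$ consist of $q=\lfloor\gamma p/K\rfloor$ disjoint pairs. Take $J=0$, and let $J'$ equal $1$ on these pairs and $0$ elsewhere. For $K$ large, Theorem 2 applies. The two graphs differ in $q$ edges, so any common output makes at least $q/2$ errors on one of them. ∎

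The restriction $k\le c-1$ is necessary, because $\mu_c$ determines a model of order $c$.

**Empirical marginals.** An estimator could in principle exploit the sampling fluctuations of the marginals. This does not restore consistency.

**Corollary 2.** *Let $P,P'$ be as in Theorem 2, with $q\ge1$. No sequence of graph estimators that see only $n$ and the empirical marginals of order $c-1$ is consistent as $n\to\infty$ under both models.*

*Proof.* Such an estimator sees $T_n=\sum_{i\le n}\big((X^{(i)})^C\big)_{1\le|C|\le c-1}\in\mathbb Z^M$. Under $P$ and $P'$, the summands have the same finite support and the same mean $\mu$. Their covariances are nonsingular, since both models are positive and the monomials, together with the constant, are linearly independent.

Let $\mathbb L$ be the lattice generated by differences of support points. The local limit theorem [1, Section 22] states that
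$$
n^{M/2}\Pr(T_n=t)-\det(\mathbb L)\,\varphi_\Sigma\big((t-n\mu)/\sqrt n\big)\to0
$$
uniformly on the coset of $\mathbb L$ that contains $T_n$. Here $\varphi_\Sigma$ is the centered Gaussian density with the covariance of one summand. The coset is the same under both models. Summing over $\|t-n\mu\|\le\sqrt n$ gives
$$
\liminf_{n\to\infty}\sum_t\min\{P(T_n=t),P'(T_n=t)\}>0 .
$$
This overlap is a lower bound on the sum of the two error probabilities. ∎

In particular, the pairwise joint likelihood fails on one of the two models for every fixed sequence of penalties and thresholds.

**Bounded treewidth.** The expander in Lemma 2 can be replaced by a tree at a small cost in the rate. The failure therefore also occurs on graphs where exact inference takes linear time.

**Corollary 3.** *Let $|U|=2$ and $0<\epsilon<1$. The conclusions of Theorem 2 hold for $p\ge K\gamma^{-1/(1-\epsilon)}$ with both graphs of treewidth at most $K$. The constants now also depend on $\epsilon$.*

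*Proof.* Use a complete binary tree of depth $D$, rooted at $o$, as the ferromagnet. Then $\langle s_o\rangle_h=\tanh f_D$, where
$$
f_0=h,\qquad f_{i+1}=h+F(f_i),\qquad F(f)=2\operatorname{artanh}(\tanh L\tanh f).
$$
The function $F$ is increasing and concave on $[0,\infty)$, vanishes at $0$, and tends to $2f$ as $L\to\infty$. Put $f^*=\operatorname{artanh}\rho$. For a large $L\in\Lambda$ we have $F(f)\ge2^{1-\epsilon}f$ on $[0,f^*]$. Hence $f_D\ge\min\{f^*,2^{(1-\epsilon)D}h\}$ for $h\ge0$.

A tree with $O(\gamma^{-1/(1-\epsilon)})$ vertices thus attains every mean in $[-\rho,\rho]$ with $|h|\le\gamma$. The rest of the proof is unchanged. Each vertex and edge of the tree, and the attaching check, is replaced by a piece of bounded size, so the treewidth is bounded. ∎

**Scope.** The examples transfer to any alphabet size $m\ge2$ by splitting one spin value into $m-1$ equally likely symbols. This preserves the graphs, the orders of the factors, and the equality of marginals.

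The constants $d$ and $B$ in Theorem 2 are very large, and we have not determined the smallest values for which the tolerance is of order $1/p$. We also do not claim that the examples satisfy the incoherence condition of [9]. The comparison with node-wise regression rests on Theorem 1(a), which does not need that condition.
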